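# A Short Convergence Proof for the Ansari–Yao Iterative Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Ansari and Yao on the auxiliary problem scheme for η-cocoercive mixed variational-like inequalities. We retain their range of step sizes and use only part of their assumptions on η and on the auxiliary functional. The bounded convex feasible set is taken to be closed; the original proof uses this tacitly, and the theorem is false without it. Each iterate is obtained by minimization over a compact set. One inequality, applied first at the mean of the iterates and then at a cluster point, yields both the existence of a solution and strong convergence. No KKM lemma, fixed-point theorem, or monotone operator theory is used.

**Key Words.** Mixed variational-like inequalities, auxiliary problem principle, η-cocoercivity, Bregman distances, Cesàro means.

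## 1. Introduction

Throughout, $K$ is a nonempty convex subset of a real Hilbert space $H$. Given $T,A:K\to H$, $\eta:K\times K\to H$, and $f:K\to\mathbb R$, the mixed variational-like inequality problem asks for a point $x^*\in K$ with

$$\langle T(x^*)-A(x^*),\eta(y,x^*)\rangle+f(y)-f(x^*)\ge0,\qquad\text{for all }y\in K.\tag{1}$$

The basic case is $A\equiv0$:

$$\langle T(x^*),\eta(y,x^*)\rangle+f(y)-f(x^*)\ge0,\qquad\text{for all }y\in K.\tag{2}$$

The choice $\eta(y,x)=y-x$ gives an ordinary mixed variational inequality.

Ansari and Yao (Ref. 1) adapted to these problems the auxiliary problem principle of Cohen (Ref. 2) and its analysis by Zhu and Marcotte (Ref. 3). Their main result, Theorem 3.1 of Ref. 1, gives conditions under which the scheme for (2) is well defined and converges to a solution. They construct the iterates by means of Fan's KKM lemma (Ref. 4), and so ultimately Brouwer's theorem, together with arguments on weak closures and weak continuity. Their convergence proof starts from a solution of (2), whose existence has to be supplied separately.

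Zeng, Lin, and Yao (Ref. 5) later treated pseudomonotone problems. Ceng, Ansari, and Yao (Ref. 6) worked in reflexive Banach spaces, again with Fan's lemma. For monotone inclusions, Bùi and Combettes (Ref. 7) gave a general analysis of such iterations, in which the solvability of the problem and of each step are hypotheses.

In this paper, we reprove the theorem of Ref. 1 under conditions (A1)–(A3) of Section 2. These are a subset of the original hypotheses, with the closedness of $K$ made explicit; see Remarks 3.1 and 3.2. The proof is shortened in three ways.

(a) The hypotheses force $K$ to be compact in norm. After this observation, the weak topology plays no role.

(b) Each auxiliary problem is a minimization problem, as in the classical case. One identity gives both existence and uniqueness of the iterate.

(c) The usual descent estimate is kept at an arbitrary comparison point, instead of a solution. At the mean of the iterates, it shows that the steps are square summable. Thus, no existence theorem for (2) is needed.

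The only existence results that we use are the weak sequential compactness of bounded closed convex subsets of $H$ and the attainment of the minimum of a lower semicontinuous function on a compact set. We also derive the two remaining theorems of Ref. 1, which concern (1) with $A$ Lipschitz continuous and η-relaxed monotone.

Several ingredients are known. The descent computation is that of Refs. 1 and 3. Identity (3) is the η-form, already implicit in Ref. 1, of the three-point identity of Chen and Teboulle (Ref. 8). The limit along a segment in the existence step is Minty's device (Ref. 9). Averaging iterates goes back to the ergodic theorems of Baillon (Ref. 10) and Bruck (Ref. 11). Its use to produce fixed points appears in Refs. 10 and 12 and, with Bregman-type distances, in Ref. 13. Step (c) is a variant of that idea in which no limit of the means is taken.

## 2. Preliminaries

We use the terminology of Ref. 1. All inequalities below are required for all $x,y\in K$.

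(i) A map $T:K\to H$ is η-cocoercive with constant $\alpha>0$ if

$$\langle T(x)-T(y),\eta(x,y)\rangle\ge\alpha\|T(x)-T(y)\|^2.$$

(ii) A map $A:K\to H$ is η-relaxed monotone with constant $\xi\ge0$ if

$$\langle A(y)-A(x),\eta(x,y)\rangle\ge\xi\|x-y\|^2.$$

(iii) A Fréchet differentiable functional $h:K\to\mathbb R$ is η-strongly convex with constant $\mu>0$ if

$$D(y,x):=h(y)-h(x)-\langle h'(x),\eta(y,x)\rangle\ge(\mu/2)\|y-x\|^2.$$

Our conditions on the data are the following.

**(A1)** $K$ is nonempty, closed, convex, and bounded, and $f$ is convex and lower semicontinuous.

**(A2)** η is affine in its first variable, and there is $\lambda>0$ such that, for all $x,y,z\in K$,

$$\eta(x,y)=\eta(x,z)+\eta(z,y),\qquad\|\eta(x,y)\|\le\lambda\|x-y\|.$$

**(A3)** $h$ is η-strongly convex with constant μ, and $h'(x_k)\to h'(x)$ in norm whenever $x_k\to x$ weakly in $K$.

Condition (A2) gives $\eta(x,x)=0$ and $\eta(x,y)=-\eta(y,x)$. It also makes η continuous, because

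$$\eta(x,y)-\eta(x',y')=\eta(x,x')+\eta(y',y).$$

By the Cauchy–Schwarz inequality, an η-cocoercive map is then Lipschitz continuous with constant $\lambda/\alpha$.

**Lemma 2.1.** Under (A1)–(A3), for all $x,y,z\in K$,

$$D(y,x)-D(z,x)-D(y,z)=\langle h'(z)-h'(x),\eta(y,z)\rangle,\tag{3}$$

$$(\mu/2)\|z-x\|^2\le D(z,x)\le\lambda\|h'(z)-h'(x)\|\,\|z-x\|.\tag{4}$$

Moreover, $K$ is compact in norm, and $D$ is bounded on $K\times K$.

**Proof.** On the left side of (3), the values of $h$ cancel, and the additivity of η gives the right side. Taking $y=x$ in (3), we get

$$D(z,x)+D(x,z)=\langle h'(z)-h'(x),\eta(z,x)\rangle.$$

Since $D(x,z)\ge0$, the upper bound in (4) follows. The lower bound is part of (A3).

Any sequence in $K$ has a subsequence $\{z_k\}$ converging weakly to some $x\in K$. By (4) and (A3),

$$\|z_k-x\|\le(2\lambda/\mu)\|h'(z_k)-h'(x)\|\to0.$$

Hence, $K$ is compact, and the continuous function $D$ is bounded. □

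## 3. Iterative Schemes

Fix $\rho>0$ and $x_0\in K$. The scheme of Ref. 1 for (2) passes from $x_n$ to a point $x_{n+1}\in K$ satisfying

$$\langle\rho T(x_n)+h'(x_{n+1})-h'(x_n),\eta(y,x_{n+1})\rangle+\rho[f(y)-f(x_{n+1})]\ge0,\quad\text{for all }y\in K.\tag{5}$$

**Theorem 3.1.** Suppose that (A1)–(A3) hold and that $T$ is η-cocoercive with constant α. For each $x_n\in K$, problem (5) has exactly one solution $x_{n+1}\in K$. If

$$0<\rho<2\alpha\mu/\lambda^2,\tag{6}$$

then (2) is solvable and $\{x_n\}$ converges strongly to one of its solutions.

**Proof.** *Existence and Uniqueness for Problem (5).* Let $E(y,z)$ denote the left side of (5) with $z$ in place of $x_{n+1}$. It is convex in $y$ and vanishes at $y=z$. Put

$$J(y)=D(y,x_n)+\rho\langle T(x_n),\eta(y,x_n)\rangle+\rho f(y).$$

By (3) and the additivity of η,

$$E(y,z)=J(y)-J(z)-D(y,z).\tag{7}$$

Thus, a solution $z$ of (5) satisfies $J(y)>J(z)$ for all $y\ne z$, and there is at most one.

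Conversely, $J$ is lower semicontinuous on the compact set $K$, so it has a minimizer $z$. For $y\in K$ and $0<t\le1$, let $y_t=z+t(y-z)$. Convexity, (7), and (4) give

$$E(y,z)\ge\frac{E(y_t,z)}{t}\ge-\frac{D(y_t,z)}{t}\ge-\lambda\|h'(y_t)-h'(z)\|\,\|y-z\|.$$

The last expression tends to $0$ as $t\to0$. Hence, $z$ solves (5).

*Descent Estimate.* For $y\in K$, define

$$G_y(x)=\langle T(y),\eta(x,y)\rangle+f(x)-f(y).$$

This function is convex in $x$ and satisfies $G_y(y)=0$. The point $y$ solves (2) exactly when $G_y\ge0$ on $K$.

Write $s_n=\|x_{n+1}-x_n\|$ and $u=T(x_n)-T(y)$. Inserting (3) into (5) and using $D(x_{n+1},x_n)\ge(\mu/2)s_n^2$, we obtain

$$D(y,x_n)-D(y,x_{n+1})\ge(\mu/2)s_n^2+\rho\langle u,\eta(x_{n+1},y)\rangle+\rho G_y(x_{n+1}).\tag{8}$$

Since $\eta(x_{n+1},y)=\eta(x_n,y)+\eta(x_{n+1},x_n)$, cocoercivity gives

$$\langle u,\eta(x_{n+1},y)\rangle\ge\alpha\|u\|^2-\lambda s_n\|u\|\ge-\lambda^2s_n^2/(4\alpha).\tag{9}$$

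The constant $c=\mu/2-\rho\lambda^2/(4\alpha)$ is positive by (6), and we have shown that

$$c\,s_n^2+\rho G_y(x_{n+1})\le D(y,x_n)-D(y,x_{n+1}),\qquad\text{for all }y\in K.\tag{10}$$

*Convergence.* Fix $N\ge1$ and take $y=(x_1+\cdots+x_N)/N\in K$. By convexity,

$$\sum_{n=0}^{N-1}G_y(x_{n+1})\ge N\,G_y(y)=0.$$

Summing (10) over $n=0,\dots,N-1$ therefore yields

$$c\sum_{n=0}^{N-1}s_n^2\le D(y,x_0)\le\sup_{K\times K}D.\tag{11}$$

The right side is finite and independent of $N$, so $s_n\to0$.

By compactness, a subsequence $\{x_{n_k}\}$ converges to some $x^*\in K$, and then $x_{n_k+1}\to x^*$ as well. Take the upper limit in (5) along this subsequence. Since $T$, $h'$, and η are continuous and $f$ is lower semicontinuous, $x^*$ solves (2).

Finally, take $y=x^*$ in (10). Since $G_{x^*}\ge0$, the sequence $\{D(x^*,x_n)\}$ is nonincreasing. By (4), it tends to $0$ along $\{n_k\}$, and hence along all indices. Therefore,

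$$(\mu/2)\|x_n-x^*\|^2\le D(x^*,x_n)\to0.\qquad\square$$

**Remark 3.1.** Theorem 3.1 of Ref. 1 lists three further hypotheses: the antisymmetry of η, the weak sequential continuity of $\eta(y,\cdot)$, and a bound $D(y,x)\le\gamma\|y-x\|^2$. The first follows from (A2), and the other two were not used above.

**Remark 3.2.** The word "closed" is absent from the statement in Ref. 1, although the proof there takes weak limits of points of $K$ to lie in $K$. It cannot be omitted. Let

$$H=\mathbb R,\quad K=(0,1],\quad\eta(y,x)=y-x,\quad T(x)=x,\quad f=0,\quad h(x)=x^2/2.$$

All the printed hypotheses hold with $\alpha=\lambda=\mu=1$, and $\rho=1$ satisfies (6). Both (2) and (5) then ask for $z\in K$ with $z(y-z)\ge0$ for all $y\in K$. This fails at $y=z/2$.

Our proof still gives what remains true of the printed statement when $K$ is not closed. Uniqueness in (5) and estimate (10) do not use closedness. The bound on $D$ in Remark 3.1 makes the right side of (11) finite. By (4), any weak sequential cluster point in $K$ is a strong one. So the iterates converge to a solution whenever they exist and have a weak sequential cluster point in $K$. These two conditions are clearly necessary.

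We turn to problem (1). With $F=T-A$, the corresponding scheme is

$$\langle\rho F(x_n)+h'(x_{n+1})-h'(x_n),\eta(y,x_{n+1})\rangle+\rho[f(y)-f(x_{n+1})]\ge0,\quad\text{for all }y\in K.\tag{12}$$

Its convergence is proved in Ref. 1 by a second descent computation. It is in fact a special case of Theorem 3.1 above, with exactly the original step-size bound.

**Theorem 3.2.** Suppose that (A1)–(A3) hold and that $T$ is η-cocoercive with constant α. Let $A$ be η-relaxed monotone with constant ξ and Lipschitz continuous with constant β. For each $x_n\in K$, problem (12) has exactly one solution $x_{n+1}\in K$. If

$$0<\rho<\frac{2\alpha\mu\xi}{\lambda^2(\xi+\alpha\beta^2)},\tag{13}$$

then (1) is solvable and $\{x_n\}$ converges strongly to a solution.

**Proof.** The first part of the proof of Theorem 3.1 uses no property of $T$, so it applies to $F$. Now assume (13), which forces $\xi>0$. For $x,y\in K$ and $a=\|T(x)-T(y)\|$, we have

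$$\langle F(x)-F(y),\eta(x,y)\rangle\ge\alpha a^2+\xi\|x-y\|^2.\tag{14}$$

As in the standard argument for sums of cocoercive maps, the Cauchy–Schwarz inequality gives

$$\|F(x)-F(y)\|^2\le(a+\beta\|x-y\|)^2\le(1/\alpha+\beta^2/\xi)(\alpha a^2+\xi\|x-y\|^2).$$

Thus, $F$ is η-cocoercive with constant $\bar\alpha=\alpha\xi/(\xi+\alpha\beta^2)$. Condition (13) is (6) with $\bar\alpha$ in place of α, so Theorem 3.1 applies to $F$. □

For completeness, we also obtain the inexact version, Theorem 3.3 of Ref. 1. The error term enters the proof given there with the wrong sign, so a short additional argument is required.

**Theorem 3.3.** Assume the hypotheses of Theorem 3.2, including (13). Let $\{x_n\}\subset K$ satisfy (12) with right side $-\epsilon_n$ in place of $0$, where $\epsilon_n\ge0$ and $\epsilon_n\to0$. Then $\{x_n\}$ converges strongly to a solution of (1).

**Proof.** Theorem 3.2 provides a solution $x^*$. Put

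$$d_n=D(x^*,x_n),\qquad u=F(x_n)-F(x^*),\qquad\theta=\rho\lambda^2/(2\bar\alpha\mu)\in(0,1).$$

A convex combination of (14) and the cocoercivity inequality for $F$ gives

$$\langle u,\eta(x_n,x^*)\rangle\ge\theta\bar\alpha\|u\|^2+(1-\theta)\xi\|x_n-x^*\|^2.$$

Inequality (8) holds for $F$ and $y=x^*$, with $\epsilon_n$ subtracted from its right side. Estimate as in (9), with $\theta\bar\alpha$ in place of α. The terms in $s_n^2$ cancel by the choice of θ, leaving

$$d_{n+1}\le d_n-\rho(1-\theta)\xi\|x_n-x^*\|^2+\epsilon_n.$$

Since $h'$ is bounded on the compact set $K$, (4) gives $d_n\le M\|x_n-x^*\|$ for some $M>0$. Hence, for some $\kappa>0$,

$$d_{n+1}\le d_n-\kappa d_n^2+\epsilon_n.$$

Fix $\delta>0$. For all large $n$, we have $\epsilon_n\le\min\{\delta,\kappa\delta^2/2\}$. For these $n$, if $d_n\ge\delta$, then $d_{n+1}\le d_n-\kappa\delta^2/2$; if $d_n<\delta$, then $d_{n+1}<2\delta$. Thus, $d_n<\delta$ for some such $n$, and the sequence stays below $2\delta$ from then on. It follows that $d_n\to0$, and (4) gives $x_n\to x^*$. □
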